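\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact and accelerated global rates for generalized Sinkhorn iterations with nonseparable convex penalties}
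\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karlsson and Ringh compute the proximal operator of the entropy regularized transport cost by a Sinkhorn-type iteration, and prove that it converges at a locally linear but unspecified rate. We replace the squared distance in their problem by an arbitrary convex penalty, which need be neither smooth nor separable, and determine the exact worst-case global rate. Once a redundant mass constraint is included in the penalty, every half-step multiplies the dual gap by at most an explicit number $q<1$. This number is optimal for every cost matrix. The proof rests on a reverse hypercontractive inequality, since contraction in Hilbert's metric fails in this generality. We then give an accelerated iteration that reduces the worst-case iteration count over all convex penalties to the order of its square root, with constants independent of the dimension. For priors of bounded contrast on a fine pixel grid and any Lipschitz cost, it needs $O(1/\epsilon)$ iterations per digit of accuracy, where $\epsilon$ is the regularization parameter.
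\end{abstract}

\section{Introduction}

A transport cost is a natural way of bringing a prior into an inverse problem when the unknown is expected to be a deformation of that prior. With entropy regularization \cite{Cuturi} this leads to
\begin{equation}\label{eq:P}
\min_{\nu}\quad T_\epsilon(\mu_0,\nu)+g(\nu),
\end{equation}
where $T_\epsilon$ is the regularized transport cost, $\mu_0$ is the prior, and the convex function $g$ collects the remaining terms. Block-coordinate ascent in the dual of \eqref{eq:P} is known as the generalized Sinkhorn iteration \cite{Peyre15,CPSV,KR}. Karlsson and Ringh \cite{KR} found its steps in closed form for $g(\nu)=\frac1{2\sigma}\|\nu-\mu_1\|_2^2$, that is, for the proximal operator of $T_\epsilon(\mu_0,\cdot)$. Their main theorem says that the iterates then converge, and that the convergence is locally q-linear. Neither the rate nor the neighborhood is quantified.

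Much is known about the classical iteration, in which $g$ is the indicator of a point. It contracts Hilbert's metric \cite{FL}, and its asymptotic rate is the square of a singular value of the normalized optimal plan \cite{Knight}. Linear rates for the dual gap or the relative entropy are given in \cite{Carlier,AKL}, and rates polynomial in $\epsilon$ for regular marginals in \cite{CDV,CCGT}. He \cite{He} recently proved a global bound in terms of the spectrum of the optimal plan. Accelerated versions appear in \cite{ALOW,TCDP,ChenXu}, and general linear constraints are treated in \cite{EL,Peyre26}.

Less is known for other penalties. For a multiple of the Kullback--Leibler divergence, an explicit rate is given in \cite{CPSV}. S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP} improved it by also optimizing over translations of the dual variables. These proofs use that $g$ is separable, i.e., a sum of functions of one coordinate each. Ringh, Haasler, Chen and Karlsson \cite{RHCK} prove convergence for general convex penalties, and R-linear convergence under stricter assumptions. The penalties that motivate \eqref{eq:P}, such as total variation together with a tomographic data constraint, are neither separable nor smooth nor polyhedral. We know of no earlier explicit linear rate that covers them.

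In this work we treat all convex $g$. Let $m$ be the mass of $\mu_0$, and let $R$ be the projective diameter of the Gibbs kernel, defined in \eqref{eq:R}. We add to $g$ the constraint that $\nu$ has mass $m$, which leaves \eqref{eq:P} unchanged. Our first main result is that every half-step then multiplies the dual gap by at most
\begin{equation}\label{eq:q}
q=\frac{m}{m+2\sigma\epsilon}\,\tanh^2\frac R4 .
\end{equation}
Here $1/\sigma$ is a Lipschitz constant of $\nabla g$, and $\sigma=0$ is allowed for every $g$. The factor cannot be lowered for any cost matrix and any values of $\epsilon$, $m$ and $\sigma$. Over all convex $g$, the worst-case number of iterations per digit is therefore of order $\cosh^2(R/4)$. Our second main result reduces this to $O(\cosh(R/4))$, for every convex $g$ and at essentially the same cost per iteration.

Section~\ref{sec:back} recalls the dual problem and some facts on diagonal scalings. Section~\ref{sec:gap} establishes \eqref{eq:q}, and also gives a global rate for the algorithm of \cite{KR} in its original form. Section~\ref{sec:acc} contains the accelerated iteration, Section~\ref{sec:app} specializes the results to images, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in four appendices.

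\subsection{Notation}
The operations $\odot$, $./$, $\exp$, $\log$ and inequalities between vectors act entry by entry. We write $\one$ for a vector of ones, $\one^\perp$ for the vectors with zero sum, and $\cI_S$ for the convex indicator of a set $S$. We put $\osc x=\max_i x_i-\min_i x_i$, $(x\oplus y)_{ij}=x_i+y_j$, and $\KL(u|v)=\sum_i(u_i\log(u_i/v_i)-u_i+v_i)$. Variance and covariance under a probability vector or matrix $P$ are denoted by $\Var_P$ and $\Cov_P$. For every probability vector $a$,
\begin{equation}\label{eq:var}
\Var_a x\le \tfrac14(\osc x)^2\le\tfrac12\|x\|_2^2 .
\end{equation}

\section{Background}\label{sec:back}

\subsection{Entropy regularization and the dual problem}
Fix $C=[c_{ij}]\in\mR^{n_0\times n_1}$ with $n_0,n_1\ge2$, a number $\epsilon>0$, and a prior $\mu_0>0$ of mass $m=\one^T\mu_0$. The regularized transport cost is
\[
T_\epsilon(\mu_0,\nu)=\min\big\{\tr(C^TM)+\epsilon\KL(M|\one\one^T):\ M\ge0,\ M\one=\mu_0,\ M^T\one=\nu\big\}.
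\]
Put $K=\exp(-C/\epsilon)$ and $M(\lambda_0,\lambda_1)=\diag(e^{\lambda_0/\epsilon})K\diag(e^{\lambda_1/\epsilon})$. The dual of \eqref{eq:P} is to maximize
\begin{equation}\label{eq:dual}
\lambda_0^T\mu_0-g^*(-\lambda_1)-\epsilon\one^TM(\lambda_0,\lambda_1)\one+\epsilon n_0n_1,
\end{equation}
where $g^*$ is the convex conjugate \cite[Section~3.2]{KR}. The generalized Sinkhorn iteration maximizes \eqref{eq:dual} alternately in $\lambda_0$ and in $\lambda_1$.

\subsection{Diagonal scalings and maximal correlation}
By a \emph{scaling} of a positive matrix $K$ we mean a matrix $P=\diag(u_0)K\diag(u_1)$, with $u_0,u_1>0$, whose entries sum to one. Let $a=P\one$ and $b=P^T\one$ be its row and column marginals. Its \emph{maximal correlation} is
\[
\rho(P)=\max_{\xi,\eta}\frac{\Cov_P(\xi,\eta)}{\sqrt{\Var_a\xi\,\Var_b\eta}},
\]
where $\xi$ and $\eta$ are nonconstant functions of the row and the column index, respectively. Let $\pi_i$ be the $i$th row of $P$ divided by $a_i$, and put $f_i=\pi_i^T\eta$ and $v_i=\Var_{\pi_i}\eta$. Then $\Var_b\eta=\Var_af+a^Tv$, and $\rho(P)^2$ is the maximum of $\Var_af/\Var_b\eta$. Hence
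\begin{equation}\label{eq:ratio}
\frac{\rho(P)^2}{1-\rho(P)^2}=\max_\eta\frac{\Var_af}{a^Tv}.
\end{equation}
The projective diameter of $K$ and Birkhoff's coefficient are
\begin{equation}\label{eq:R}
R=\frac1\epsilon\max_{i,i',j,j'}\,(c_{ij}+c_{i'j'}-c_{ij'}-c_{i'j}),\qquad \tau=\tanh\frac R4 .
\end{equation}
We also use the set $\cX=\{\log(\mu_0./Ku):u>0\}$ and the constant
\[
\theta=\sup\{\rho(P)^2:\ P\text{ is a scaling of }K,\ P\one=\mu_0/m\}.
\]
The following facts are standard; (i) and (iii) go back to Birkhoff and Hopf \cite{Birkhoff,Hopf}.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(i)] Every scaling $P$ of $K$ has $\rho(P)\le\tau$. In particular $\theta\le\tau^2<1$.
\item[(ii)] If the rows of $P$ are rescaled so that the row marginal changes from $a$ to $\tilde a$, then \eqref{eq:ratio} is multiplied by at most $\max(\tilde a./a)/\min(\tilde a./a)$.
\item[(iii)] If $x,x'\in\cX$, then $\osc(x-x')\le R$.
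\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi,\pi'$ be positive probability vectors with $\osc\log(\pi'./\pi)\le\Delta$. The log-odds of an event under $\pi$ and $\pi'$ differ by at most $\Delta$, so its probabilities differ by at most $\tanh(\Delta/4)$. Thus
\begin{equation}\label{eq:tv}
|(\pi'-\pi)^T\eta|\le\tanh(\Delta/4)\osc\eta .
\end{equation}
Taking $\Delta=R$ shows that both conditional expectation operators of $P$ contract $\osc$ by the factor $\tau$. Their product has the eigenvalue $\rho(P)^2$ with a nonconstant eigenvector, which gives (i). In (ii) the vectors $\pi_i$ do not change, while $\Var_{\tilde a}f\le\max(\tilde a./a)\Var_af$ and $\tilde a^Tv\ge\min(\tilde a./a)\,a^Tv$. For (iii), multiply $K_{ij}K_{i'j'}\le e^RK_{ij'}K_{i'j}$ by $u_ju'_{j'}$ and sum over $j$ and $j'$.
\end{proof}

\section{The dual gap of generalized Sinkhorn iterations}\label{sec:gap}

We first specify the iteration and then state the inequality on which its analysis rests. This yields the exact contraction factor, which we finally apply to the proximal operator.

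\subsection{Including the mass constraint}
The following is assumed throughout.

\begin{assumption}\label{ass}
The function $g$ is proper, convex and lower semicontinuous, and it is finite at some $\nu>0$ with $\one^T\nu=m$. Either $\sigma=0$, or $\sigma>0$ and $g$ is finite and differentiable with a $1/\sigma$-Lipschitz gradient in the Euclidean norm.
\end{assumption}

Strict positivity is no restriction when \eqref{eq:P} is feasible. Indeed, by convexity some feasible $\nu$ has a support containing those of all others, and the remaining columns can be deleted.

Since $T_\epsilon(\mu_0,\nu)=+\infty$ unless $\one^T\nu=m$, we may replace $g$ by
\[
\bar g=g+\cI_{\{\nu\,:\,\one^T\nu=m\}} .
\]
This is the counterpart for \eqref{eq:P} of the translation invariant formulation of \cite{SVP}. Let $F(\lambda_0,\lambda_1)$ denote \eqref{eq:dual} with $\bar g$ in place of $g$. Block-coordinate ascent of $F$, from an arbitrary $\lambda_1^0$, reads
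\begin{subequations}\label{eq:it}
\begin{align}
\lambda_0^k&=\epsilon\log\big(\mu_0./Ke^{\lambda_1^k/\epsilon}\big),& z^k&=K^Te^{\lambda_0^k/\epsilon},\label{eq:ita}\\
\nu^{k+1}&=\argmin_\nu\ \bar g(\nu)+\epsilon\KL(\nu|z^k),& \lambda_1^{k+1}&=\epsilon\log(\nu^{k+1}./z^k).\label{eq:itb}
\end{align}
\end{subequations}

Fenchel's theorem \cite[Theorem~31.1]{Rock} gives strong duality and dual attainment for a sum of two convex functions whose domains have intersecting relative interiors. The relative interior of the domain of $\bar g$ contains a positive vector, so the theorem applies to \eqref{eq:itb} and to \eqref{eq:P}. Consequently $\nu^{k+1}>0$, the vector $\lambda_1^{k+1}$ maximizes $F(\lambda_0^k,\cdot)$, and $\nu^{k+1}\in\partial\bar g^*(-\lambda_1^{k+1})$. Moreover, $F$ has a maximizer $\lambda^*$, and $F^*=F(\lambda^*)$ is the optimal value of \eqref{eq:P}. The optimal plan is $M^*=M(\lambda^*)$, and the solution is $\nu^*=(M^*)^T\one$. We study the dual gaps
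\[
\delta_k=F^*-F(\lambda_0^k,\lambda_1^k),\qquad \delta_{k+1/2}=F^*-F(\lambda_0^k,\lambda_1^{k+1}),
\]
of which only $\delta_0$ can be infinite.

The usual route to a global rate is contraction of $\osc(\lambda_1^k-\lambda_1^*)$, which is Hilbert's metric up to the factor $\epsilon$. A single linear measurement is enough to destroy this property.

\begin{example}\label{ex:hilbert}
Let $m=\epsilon=1$, $\mu_0=(\frac12,\frac12)^T$ and $s,\tau\in(0,1)$, and put
\[
K=\begin{pmatrix}1+\tau&1-\tau&1\\1-\tau&1+\tau&1\end{pmatrix},\quad
\nu^*=\Big(\frac{1-s}2,\frac{1-s}2,s\Big)^T,\quad \eta=(1,-1,s^{-1/2})^T .
\]
The pair $\lambda_0^*=0$, $\lambda_1^*=\log(\nu^*/2)$ is optimal for $g(\nu)=-\nu^T\lambda_1^*+\cI_{\{\eta^T\nu=\eta^T\nu^*\}}(\nu)$. Start at $\lambda_1^0=\lambda_1^*+t(1,-1,0)^T$. Then $\lambda_0^0=-t\tau(1-s)(1,-1)^T+O(t^2)$, and $\lambda_1^1=\lambda_1^*+c\eta$ up to a constant. Since $\Var_{\nu^*}\eta=2(1-s)$, linearizing the constraint gives $c=t\tau^2(1-s)/2+O(t^2)$. As $t\to0$, the iteration thus multiplies the Hilbert distance to the solution by $\tau^2(1-s)(1+s^{-1/2})/4$. This is unbounded as $s\to0$, although $K$ and $\mu_0$ are fixed.
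\end{example}

\subsection{A reverse hypercontractive inequality}
For a positive probability matrix $P$ with marginals $a$ and $b$, define
\begin{equation}\label{eq:Lambda}
\Lambda(x,y)=\log\sum_{i,j}P_{ij}e^{x_i+y_j}-a^Tx-b^Ty .
\end{equation}
Up to the factor $\epsilon m$, this is the loss in the smooth part of the dual objective, beyond first order, when both blocks move away from a point with plan $mP$. The next result bounds it from below by the loss of a shorter move in one block.

\begin{proposition}\label{prp:key}
Let $\beta\ge0$, $0\le\rho<1$ and $p=1-\rho^2/(1+2\beta)$. Given $y$, let $b'$ be the probability vector proportional to $b\odot e^{py}$. Suppose that $\rho(Q)\le\rho$ for every scaling $Q$ of $P$ whose column marginal lies on the segment from $b$ to $b'$. If $\beta=0$, this is required only of scalings with row marginal $a$. Then
\begin{equation}\label{eq:key}
\Lambda(x,y)+\frac\beta2\|x\|_2^2\ \ge\ \frac1p\,\Lambda(0,py)\qquad\text{for all }x .
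\end{equation}
If $\beta=0$, the scaling $P'$ of $P$ with marginals $a$ and $b'$ also satisfies
\begin{equation}\label{eq:stab}
\KL(P'|P)\le p^{-1}\KL(b'|b).
\end{equation}
\end{proposition}

\begin{proof}See Appendix~\ref{app:A}.\end{proof}

For $\beta=0$, \eqref{eq:key} is a reverse hypercontractive inequality in the sense of Borell \cite{Borell,MOS}. Stability bounds like \eqref{eq:stab} were used for the classical iteration in \cite{AKL,CCGT}. The passage from a Bregman upper bound to a conjugate inequality such as \eqref{eq:key}, and its use for composite problems, follow the idea of anisotropic strong convexity in \cite{LTP,LP}.

\subsection{The exact contraction factor}
Let $(x,y)$ be the displacement from the current point to a maximizer of $F$. Proposition~\ref{prp:key} and the convexity of $\bar g^*$ imply that the one-block move $(0,(1-q)y)$ already recovers the fraction $1-q$ of the gap. This gives the first main result.

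\begin{theorem}\label{thm:main}
Let $g$ satisfy Assumption~\ref{ass}, let $q$ be given by \eqref{eq:q}, and run \eqref{eq:it} from any $\lambda_1^0$.
\begin{enumerate}
\item[(i)] We have $\delta_{1/2}\le\epsilon mR$, and
\[
\delta_{s+1/2}\le q\,\delta_s\qquad\text{for all }s\in\{0,\tfrac12,1,\tfrac32,\dots\}\text{ with }\delta_s<\infty .
\]
For every integer $k\ge1$,
\begin{equation}\label{eq:vars}
\epsilon\KL\big(M^*|M(\lambda_0^k,\lambda_1^k)\big)+\frac\sigma2\min_{c\in\mR}\|\lambda_1^k-\lambda_1^*-c\one\|_2^2\ \le\ \delta_k\ \le\ \epsilon mR\,q^{2k-1}.
\end{equation}
\item[(ii)] For every integer $k\ge1$ we also have $\delta_{k+1/2}\le\theta\delta_k$ and
\[
T_\epsilon(\mu_0,\nu^{k+1})+g(\nu^{k+1})-F^*\le\frac\theta{1-\theta}\,(\delta_k-\delta_{k+1/2}).
\]
\item[(iii)] The factor $q$ is optimal for every $C$, $\epsilon$, $m$ and $\sigma$. Precisely, let $0\le\hat q<q$. There are a prior $\mu_0>0$ of mass $m$ and a vector $\mu_1$ such that, for $g=\frac1{2\sigma}\|\cdot-\mu_1\|_2^2$ if $\sigma>0$ and $g=\cI_{\{\mu_1\}}$ if $\sigma=0$,
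\[
\sup_{\lambda_1^0\,:\,\delta_0>0}\ \delta_k/\delta_0\ \ge\ \hat q^{\,2k}\qquad\text{for all integers }k\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:B}.\end{proof}

Thus no convex penalty makes the worst-case rate slower than that of the classical iteration. Since $\theta/(1-\theta)\le\sinh^2(R/4)$, part (ii) also provides a computable stopping criterion.

\begin{remark}\label{rem:inexact}
For nonseparable $g$, step \eqref{eq:itb} usually needs an inner solver, but it involves no product with $K$. It need not be solved exactly. Suppose that $\delta_k<\infty$ and that the update of $\lambda_1$ achieves a fraction $\alpha$ of the largest possible increase of $F$. Part (i), applied with $\lambda_1^k$ as starting point, gives $\delta_{k+1}\le(1-\alpha(1-q))\delta_k$.
\end{remark}

\subsection{Evaluating the proximal operator}
Let $g=\frac1{2\sigma}\|\cdot-\mu_1\|_2^2$, and let $\omega$ be the Wright function, defined by $\omega(t)+\log\omega(t)=t$. The optimality condition in \eqref{eq:itb} is $(\nu-\mu_1)/\sigma+\epsilon\log(\nu./z^k)=\epsilon t\one$, where $\epsilon t$ is the multiplier of the mass constraint. Solving for $\nu$ gives Algorithm~\ref{alg:prox}. The algorithm of \cite{KR} is obtained by always taking $t=0$. The function $\omega$ is increasing and convex with range $(0,\infty)$. Hence $t$ is unique, and Newton's method converges to it from any starting value at $O(n_1)$ operations per step.

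\begin{algorithm}[ht]
\caption{Iteration \eqref{eq:it} for the proximal operator of $T_\epsilon(\mu_0,\cdot)$.}\label{alg:prox}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE $\lambda_0^k\leftarrow\epsilon\log(\mu_0./Ke^{\lambda_1^k/\epsilon})$
\STATE $v\leftarrow\mu_1/(\sigma\epsilon)+\log\big(K^Te^{\lambda_0^k/\epsilon}/(\sigma\epsilon)\big)$
\STATE find $t\in\mR$ with $\sigma\epsilon\,\one^T\omega(v+t\one)=m$
\STATE $\nu^{k+1}\leftarrow\sigma\epsilon\,\omega(v+t\one)$ and $\lambda_1^{k+1}\leftarrow(\mu_1-\nu^{k+1})/\sigma+\epsilon t\one$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The projection of $\lambda_1^k-\lambda_1^*$ on $\one^\perp$ is $(\nu^*-\nu^k)/\sigma$, so \eqref{eq:vars} gives the following.

\begin{corollary}
From any starting point, Algorithm~\ref{alg:prox} satisfies $\|\nu^k-\nu^*\|_2^2\le2\sigma\epsilon mR\,q^{2k-1}$ for $k\ge1$.
\end{corollary}

The original algorithm is globally q-linear as well, but its factor must depend on the starting point. The proof is a monotonicity argument of the kind used in \cite{CPSV}.

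\begin{proposition}\label{prp:orig}
Run Algorithm~\ref{alg:prox} with $t=0$. Let $\hat\lambda$ be the maximizer of \eqref{eq:dual}, so that $\hat\lambda_1=(\mu_1-\nu^*)/\sigma$. Put $e^k=\hat\lambda_1-\lambda_1^k$ and $B=\|\nu^*\|_\infty+\sigma\max\{0,\max_je_j^0\}$. Then, for all $k\ge0$,
\[
\|e^{k+1}\|_\infty\le\frac B{B+\sigma\epsilon}\|e^k\|_\infty,\qquad\|\lambda_0^k-\hat\lambda_0\|_\infty\le\|e^k\|_\infty .
\]
If $\lambda_1^0=\mu_1/\sigma$, then $B=\|\nu^*\|_\infty\le m$. No factor smaller than one is valid for all $\lambda_1^0$.
\end{proposition}

\begin{proof}
Since $K>0$, all entries of $\lambda_0^k-\hat\lambda_0$ lie in $[\min e^k,\max e^k]$. The same then holds for $d^k=\epsilon\log(z^k./K^T\exp(\hat\lambda_0/\epsilon))$. The update satisfies $\nu^{k+1}=\nu^*+\sigma e^{k+1}$ and $\epsilon\log(\nu^{k+1}./\nu^*)=d^k-e^{k+1}$. By the mean value theorem,
\[
e_j^{k+1}=\frac{w_j}{w_j+\sigma\epsilon}\,d_j^k
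\]
for some $w_j>0$ between $\nu_j^*$ and $\nu_j^{k+1}$. Hence $\max\{0,\max e^k\}$ is nonincreasing in $k$. Therefore $w_j\le B$, which proves the bounds. If $e^0=c\one$ with $c>0$, then $0<e_j^1<c$ and $e_j^1=c-\epsilon\log(1+\sigma e_j^1/\nu_j^*)$. So $\|e^1\|_\infty/\|e^0\|_\infty\to1$ as $c\to\infty$.
\end{proof}

\section{Accelerated generalized Sinkhorn iterations}\label{sec:acc}

By Theorem~\ref{thm:main}(iii), a better worst-case rate requires a different algorithm. We obtain one by eliminating $\lambda_1$, and with it the nonsmoothness of $g$.

\subsection{Quadratic growth of the reduced dual problem}
In this section $a=\mu_0/m$ and $x^*=\lambda_0^*/\epsilon\in\cX$. Define
\[
U(x)=\frac1{\epsilon m}\Big(F^*-\max_{\lambda_1}F(\epsilon x,\lambda_1)\Big).
\]
This function is convex, vanishes at $x^*$, and is unchanged when a constant is added to $x$. Let $r(x)=M(\epsilon x,\lambda_1)\one/m$ for the maximizing $\lambda_1$. It is a positive probability vector. In the variable $x=\lambda_0/\epsilon$, one iteration of \eqref{eq:it} is the map
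\[
S(x)=x+\log(a./r(x))\in\cX .
\]
At $(\epsilon x,\lambda_1)$ the concave function $F$ has the supergradient $(\mu_0-mr(x),0)$, and replacing $x$ by $S(x)$ increases it by $\epsilon m\KL(a|r(x))$. Thus, for all $x$ and $x'$,
\begin{equation}\label{eq:U}
U(x')\ge U(x)+(r(x)-a)^T(x'-x),\qquad U(S(x))\le U(x)-\KL(a|r(x)).
\end{equation}
Proposition~\ref{prp:key} shows that on $\cX$ the function $U$ grows quadratically, in a seminorm that is known in advance and does not depend on $g$.

\begin{lemma}\label{lm:growth}
Let $\rho_*=\rho(M^*/m)$ and
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac1{1-q}+\frac R2,\quad\frac3{1-\theta}+\frac{3R}2,\quad\frac{2+R}{2(1-\rho_*^2)}\Big\}.
\end{equation}
Then $\Var_a(x-x^*)\le2\kappa\,U(x)$ and $U(x)\le R$ for all $x\in\cX$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\subsection{Adding momentum}
Algorithm~\ref{alg:acc} couples the map $S$ with a gradient step that is clipped to a box. Such a coupling was used for classical matrix scaling by Allen-Zhu, Li, Oliveira and Wigderson \cite{ALOW}, and restarting under quadratic growth is a standard device \cite{NNG}. The new ingredient is Lemma~\ref{lm:growth}. Each inner step costs one iteration of \eqref{eq:it} and $O(n_0)$ further operations.

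\begin{algorithm}[ht]
\caption{One round of the accelerated iteration, mapping $x_0\in\cX$ to $x_J\in\cX$.}\label{alg:acc}
\begin{algorithmic}[1]
\STATE $z_0\leftarrow x_0$; let $A_j=(j+8R)^2/8$ and $\alpha_j=A_{j+1}-A_j$
\FOR{$j=0,\dots,J-1$}
\STATE $w_j\leftarrow(A_jx_j+\alpha_jz_j)/A_{j+1}$
\STATE $x_{j+1}\leftarrow w_j+\log(a./r(w_j))$
\STATE $z_{j+1}\leftarrow z_j-\alpha_j(r(w_j)./a-\one)$, clipped entrywise to $[x_0-R\one,\ x_0+R\one]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Let $g$ satisfy Assumption~\ref{ass}, and let $x_0\in\cX$.
\begin{enumerate}
\item[(i)] If $J\ge8R+6\sqrt\kappa$, then Algorithm~\ref{alg:acc} gives $U(x_J)\le\frac14U(x_0)$. After $n$ consecutive rounds the dual gap is therefore at most $4^{-n}\epsilon mR$. The choice
\[
J=\lceil32\cosh(R/4)\rceil
\]
is admissible for every $g$ and every $\mu_0$.
\item[(ii)] Without momentum,
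\[
U(S(x_0))\le\Big(1-\frac{1-\rho_*^2}{4(1+R)}\Big)U(x_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\begin{remark}
The third entry in \eqref{eq:kappa} gives global rates in terms of the optimal plan of the instance at hand. The number of iterations per digit is $O((1+R)/(1-\rho_*^2))$ without momentum. With momentum and a matching choice of $J$ it is $O\big(R+\sqrt{(1+R)/(1-\rho_*^2)}\big)$. For the unaccelerated iteration in doubly stochastic scaling, the bound of \cite{He} is better at high accuracy, since there the radius and the logarithm of the accuracy are added rather than multiplied.
\end{remark}

\section{Application in imaging}\label{sec:app}

The tomography problem of \cite{KR} is \eqref{eq:P} with $g$ equal to a multiple of the isotropic total variation plus the indicator of the set of images that fit the data. It satisfies Assumption~\ref{ass} with $\sigma=0$ whenever some positive image of mass $m$ fits the data. In this case $1-q$ is exponentially small in $1/\epsilon$. However, the priors that prove Theorem~\ref{thm:main}(iii) are concentrated on two pixels. For a prior that is spread out, $\theta$ is much farther from one. The next result is a version for grids of estimates known for priors with a density \cite{CDV}.

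\begin{proposition}\label{prp:grid}
Let the rows of $C$ be indexed by the centers of the $N^d$ pixels of $[0,1]^d$, and let $\zeta=\max\mu_0/\min\mu_0$.
\begin{enumerate}
\item[(a)] If the cost is the squared Euclidean distance, the target points lie in $[0,1]^d$, and $N\epsilon\ge2$, then $\theta/(1-\theta)\le\zeta d/\epsilon$.
\item[(b)] If the cost is $L$-Lipschitz in its first argument and $N\epsilon\ge2L$, then $\theta/(1-\theta)\le\zeta dL^2/(2\epsilon^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}See Appendix~\ref{app:D}.\end{proof}

We have $\epsilon R\le2d$ in case (a) and $\epsilon R\le2L\sqrt d$ in case (b). Theorems~\ref{thm:main} and~\ref{thm:acc} therefore give bounds that depend neither on $g$ nor on the resolution.

\begin{corollary}
Let $g$ satisfy Assumption~\ref{ass}. In case (a), iteration \eqref{eq:it} satisfies
\[
\delta_k\le2md\Big(1+\frac\epsilon{\zeta d}\Big)^{-(k-1)},\qquad k\ge1 .
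\]
In case (b), Algorithm~\ref{alg:acc} divides the dual gap by at least four in each round for some $J=O(1+L\sqrt{\zeta d}/\epsilon)$, where the implied constant is absolute.
\end{corollary}

\begin{remark}
The simulations in \cite{KR} use priors that vanish in the background, and values of $\epsilon$ below the thresholds above, so this corollary does not cover them. Theorems~\ref{thm:main} and~\ref{thm:acc} need no such conditions: they apply to any feasible instance once the empty rows and columns are deleted.
\end{remark}

\section{Concluding remarks and further directions}\label{sec:concl}

With the mass constraint included, the generalized Sinkhorn iteration is globally q-linear for every convex penalty, and \eqref{eq:q} is its exact worst-case factor per half-step. Momentum reduces the worst-case count over all penalties from order $\cosh^2(R/4)$ to order $\cosh(R/4)$.

Several questions remain. Our bounds count products with $K$ and evaluations of \eqref{eq:itb}, but not the work inside \eqref{eq:itb}. Remark~\ref{rem:inexact} allows inexact evaluations only for the unaccelerated iteration. We have not proved that Algorithm~\ref{alg:acc} is optimal among all methods, and for $\sigma>0$ the term $8R$ in its round length can exceed $(1-q)^{-1/2}$ by a large factor. Finally, the proofs use that the mass is known, so they do not cover the barycenter problem with free mass posed at the end of \cite{KR}.

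\appendix

\section{Proof of Proposition~\ref{prp:key}}\label{app:A}

The function $\Lambda$ is unchanged when a constant is added to either argument. Let $Q$ be the scaling proportional to $P\odot e^{x'\oplus y'}$. At $(x',y')$ the gradient of $\Lambda$ is $(Q\one-a,\,Q^T\one-b)$, and its Hessian is the quadratic form $(\xi,\eta)\mapsto\Var_Q(\xi\oplus\eta)$. Since $Q>0$, this form is positive definite on $V=\one^\perp\times\one^\perp$.

Put $d=b'-b$ and $b_s=b+sd$, and for $s\in[0,1]$ define
\[
E(s)=\max_{(x',y')\in V}\ s\,d^Ty'-\Lambda(x',y')-\frac\beta2\|x'\|_2^2 .
\]
The objective is at most $-\log\min P-(\max x'-a^Tx')-(\max y'-b_s^Ty')$. As $a,b_s>0$, it tends to $-\infty$ at infinity in $V$. So there is a unique maximizer $(x_s,y_s)$. It vanishes at $s=0$ and is smooth in $s$ by the implicit function theorem. The gradient of the objective belongs to $V$, and hence vanishes at the maximizer. The corresponding scaling $Q_s$ thus satisfies
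\begin{equation}\label{eq:stat}
Q_s\one=a-\beta x_s,\qquad Q_s^T\one=b_s .
\end{equation}
By hypothesis, $\rho(Q_s)\le\rho$.

We have $E'(s)=d^Ty_s$, so $E(0)=E'(0)=0$. Differentiate \eqref{eq:stat} and take the inner product with $(\dot x_s,\dot y_s)$. With $X^2=\Var_{Q_s\one}\dot x_s$ and $Y^2=\Var_{b_s}\dot y_s$, where $X,Y\ge0$, and using \eqref{eq:var}, we obtain
\[
E''(s)=d^T\dot y_s=\Var_{Q_s}(\dot x_s\oplus\dot y_s)+\beta\|\dot x_s\|_2^2\ \ge\ (1+2\beta)X^2-2\rho XY+Y^2\ \ge\ pY^2 .
\]
Since $\one^Td=0$, the Cauchy--Schwarz inequality gives $E''(s)^2\le Y^2\sum_jd_j^2/(b_s)_j$. Together these yield
\[
E''(s)\le\frac1p\sum_j\frac{d_j^2}{(b_s)_j}=\frac1p\,\frac{\mathrm d^2}{\mathrm ds^2}\KL(b_s|b).
\]
The function $\KL(b_s|b)$ and its derivative also vanish at $s=0$. Integrating twice, we get
\[
E(1)\le\frac1p\KL(b'|b)=d^Ty-\frac1p\Lambda(0,py).
\]
Projecting $(x,y)$ on $V$ changes neither $\Lambda(x,y)$ nor $d^Ty$, and does not increase $\|x\|_2$. Hence $d^Ty-\Lambda(x,y)-\frac\beta2\|x\|_2^2\le E(1)$, which proves \eqref{eq:key}. If $\beta=0$, then $P'=Q_1$ and $\KL(Q_1|P)=d^Ty_1-\Lambda(x_1,y_1)=E(1)$, which proves \eqref{eq:stab}. \qed

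\section{Proof of Theorem~\ref{thm:main}}\label{app:B}

\paragraph{The objective around a base point.}
Put $f_0(\lambda_0)=-\lambda_0^T\mu_0$ and $f_1(\lambda_1)=\bar g^*(-\lambda_1)$, and let $\beta_0=0$ and $\beta_1=\sigma\epsilon/m$. Both functions are convex and satisfy $f_i(\lambda_i+c\one)=f_i(\lambda_i)-cm$. Call $\lambda$ a \emph{base point} if $F(\lambda)$ is finite and $M(\lambda)$ has mass $m$. The maximizer $\lambda^*$ and all iterates with finite gap are base points. Given one, let $P=M(\lambda)/m$ have marginals $a,b$, let $\Lambda$ be as in \eqref{eq:Lambda}, and define
\begin{gather*}
h_0(x)=\frac{f_0(\lambda_0+\epsilon x)-f_0(\lambda_0)}{\epsilon m}+a^Tx,\qquad
h_1(y)=\frac{f_1(\lambda_1+\epsilon y)-f_1(\lambda_1)}{\epsilon m}+b^Ty,\\
G(x,y)=h_0(x)+h_1(y)+\Lambda(x,y).
\end{gather*}
These functions are unchanged when constants are added to $x$ or $y$. With $Z=\sum_{i,j}P_{ij}e^{x_i+y_j}$, the expression $cm-\epsilon m(Ze^{c/\epsilon}-1)$ has the maximum $-\epsilon m\log Z$ over $c\in\mR$. Therefore
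\begin{equation}\label{eq:G}
\max_{c\in\mR}F(\lambda_0+\epsilon x,\ \lambda_1+\epsilon y+c\one)=F(\lambda)-\epsilon m\,G(x,y).
\end{equation}
The maximum is attained when the plan has mass $m$. The same holds if $c\one$ is added to the first argument instead. Modulo constants, \eqref{eq:it} is thus alternating minimization of $G$.

Each $h_i$ is $\beta_i$-strongly convex on $\one^\perp$. Only the case $i=1$, $\sigma>0$ needs an argument. Fix $\nu^\circ$ of mass $m$, and let $\varphi(v)=g(\nu^\circ+v)$ on the Euclidean space $\one^\perp$. Then $\bar g^*(u)=u^T\nu^\circ+\varphi^*(\Pi u)$, where $\Pi$ is the projection on $\one^\perp$. The convex function $\varphi$ has a $1/\sigma$-Lipschitz gradient, so $\varphi^*$ is $\sigma$-strongly convex \cite[Theorem~18.15]{BC}. This proves the claim.

Suppose that $\lambda_i$ maximizes $F$ with the other block fixed. Since $\nabla\Lambda(0,0)=0$, it follows from \eqref{eq:G} that zero minimizes the convex function $h_i$. Hence
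\begin{equation}\label{eq:opt}
h_i(v)\ge\frac{\beta_i}2\|v\|_2^2\qquad\text{for all }v\in\one^\perp .
\end{equation}

\paragraph{One half-step.}
Let $\lambda$ be a base point with gap $\delta$ at which $\lambda_0$ is optimal, and let $\delta^+$ be the gap after updating $\lambda_1$. Choose $x,y\in\one^\perp$ minimizing $G$, so that $G(x,y)=-\delta/(\epsilon m)$. By Lemma~\ref{lm:basic}(i), Proposition~\ref{prp:key} applies with $\beta=\beta_0$, $\rho=\tau$ and $p=1-\tau^2/(1+2\beta_0)$. Write $\ell(t)=\Lambda(0,ty)$. Then \eqref{eq:opt} and \eqref{eq:key} give
\begin{equation}\label{eq:lower}
G(x,y)\ge h_1(y)+\ell(p)/p .
\end{equation}
Now let
\[
t=1-\frac{1-p}{1+2\beta_1}\in[p,1],\qquad\text{so that}\qquad t-p=2\beta_1(1-t).
\]
The derivative $\ell''$ is a variance of $y$, so $\ell''\le\frac12\|y\|_2^2$ by \eqref{eq:var}. As $\ell(0)=0$,
\[
\frac{\ell(t)}t-\frac{\ell(p)}p=\int_0^1\big(\ell'(st)-\ell'(sp)\big)\,\mathrm ds\le\frac{t-p}4\|y\|_2^2=\frac{\beta_1}2(1-t)\|y\|_2^2 .
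\]
Strong convexity and $h_1(0)=0$ give $h_1(ty)/t\le h_1(y)-\frac{\beta_1}2(1-t)\|y\|_2^2$. Adding these two inequalities and using \eqref{eq:lower}, we find $G(0,ty)\le t\,G(x,y)$. By \eqref{eq:G},
\[
\delta^+\le\delta+\epsilon m\,G(0,ty)\le(1-t)\delta=\frac{\tau^2}{(1+2\beta_0)(1+2\beta_1)}\,\delta=q\delta .
\]
This argument used neither the value of $\beta_0$ nor the linearity of $f_0$. Exchanging the blocks and transposing $P$ therefore proves the same bound for an update of $\lambda_0$.

\paragraph{The remaining claims in (i).}
Take $\lambda^*$ as base point. Then $h_0=0$, and \eqref{eq:opt} holds for $i=1$. Let $x,y$ be the projections on $\one^\perp$ of $(\lambda_0^k-\lambda_0^*)/\epsilon$ and $(\lambda_1^k-\lambda_1^*)/\epsilon$. By \eqref{eq:G},
\[
\delta_k=\epsilon m\,G(x,y)\ge\epsilon m\Lambda(x,y)+\frac\sigma2\|\epsilon y\|_2^2 .
\]
Since $m\Lambda(x,y)=\KL(M^*|M(\lambda_0^k,\lambda_1^k))$, this is the first inequality in \eqref{eq:vars}. For $k=0$, Lemma~\ref{lm:basic}(iii) gives $\osc x\le R$, and so
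\[
\delta_{1/2}\le\epsilon m\,G(x,0)=\epsilon m\Lambda(x,0)\le\epsilon m\osc x\le\epsilon mR .
\]
The second inequality in \eqref{eq:vars} follows after $2k-1$ further half-steps.

\paragraph{Proof of (ii).}
Take $(\lambda_0^k,\lambda_1^k)$ as base point. Then $a=\mu_0/m$, so Proposition~\ref{prp:key} applies with $\beta=0$ and $\rho^2=\theta$. The half-step argument with $p=1-\theta$ gives $\delta_{k+1/2}\le\theta\delta_k$.

Put $b'=\nu^{k+1}/m$ and let $P'$ be as in \eqref{eq:stab}. The plan $mP'$ is feasible for $T_\epsilon(\mu_0,\nu^{k+1})$. Also, $g(\nu^{k+1})+\bar g^*(-\lambda_1^{k+1})=-(\nu^{k+1})^T\lambda_1^{k+1}$ and $M(\lambda_0^k,\lambda_1^{k+1})=mP\diag(b'./b)$. Substituting these, and then using \eqref{eq:stab}, we get
\begin{align*}
T_\epsilon(\mu_0,\nu^{k+1})+g(\nu^{k+1})-F(\lambda_0^k,\lambda_1^{k+1})
&\le\epsilon\KL\big(mP'|M(\lambda_0^k,\lambda_1^{k+1})\big)\\
&=\epsilon m\big(\KL(P'|P)-\KL(b'|b)\big)\le\frac\theta{1-\theta}\,\epsilon m\KL(b'|b).
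\end{align*}
Finally $F(\lambda_0^k,\lambda_1^{k+1})\le F^*$, and $\nu^{k+1}\in\partial\bar g^*(-\lambda_1^{k+1})$ gives
\[
\epsilon m\KL(b'|b)=(\nu^{k+1})^T(\lambda_1^{k+1}-\lambda_1^k)\le\bar g^*(-\lambda_1^k)-\bar g^*(-\lambda_1^{k+1})=\delta_k-\delta_{k+1/2}.
\]

\paragraph{Proof of (iii).}
Let $P$ be any scaling of $K$, with marginals $a,b$, and write $mP=M(\lambda^*)$. Set $\mu_0=ma$ and $\mu_1=mb+\sigma\lambda_1^*$. For the stated $g$ we have $-\lambda_1^*\in\partial g(mb)$, so $\lambda^*$ is optimal. With this base point, $G(x,y)=\Lambda(x,y)+\frac{\beta_1}2\|y\|_2^2$ on $\one^\perp\times\one^\perp$. This function is smooth, and its Hessian at the origin is positive definite, with blocks $H_{ij}$.

By the implicit function theorem, the map $y^k\mapsto y^{k+1}$ is smooth near zero and has derivative $H_{11}^{-1}H_{10}H_{00}^{-1}H_{01}$ there. The largest eigenvalue of this matrix is
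\[
\gamma=\max_{\xi,\eta\in\one^\perp\setminus\{0\}}\frac{\Cov_P(\xi,\eta)^2}{\Var_a\xi\,\big(\Var_b\eta+\beta_1\|\eta\|_2^2\big)} .
\]
Start from $y^0=t\eta$, where $\eta$ is a corresponding eigenvector. For fixed $k$ we then have $y^k=t\gamma^k\eta+O(t^2)$. The gap $\delta_k=\epsilon m\min_xG(x,y^k)$ is a fixed positive definite quadratic form in $y^k$, up to $O(\|y^k\|_2^3)$. Hence $\delta_k/\delta_0\to\gamma^{2k}$ as $t\to0$.

It remains to choose $P$ with $\gamma\ge\hat q$. Order the rows and columns so that $K_{11}K_{22}/(K_{12}K_{21})=e^R$. As $e^R=(1+\tau)^2/(1-\tau)^2$, the leading $2\times2$ block of $K$ can be scaled to
\[
\frac14\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix}.
\]
Let the factors of all other rows and columns tend to zero, and normalize the total mass. For $\xi$ and $\eta$ of the form $(1,-1,0,\dots,0)^T$, the quotient defining $\gamma$ tends to $\tau^2/(1+2\beta_1)=q$. \qed

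\section{Proofs of Lemma~\ref{lm:growth} and Theorem~\ref{thm:acc}}\label{app:C}

\paragraph{Proof of Lemma~\ref{lm:growth}.}
The bound $U\le R$ on $\cX$ restates $\delta_{1/2}\le\epsilon mR$.

We use a self-concordance estimate as in \cite{Bach,CDV}. Let $\pi$ be a probability vector, let $\osc\xi\le R$, and put $\ell(t)=\log\pi^Te^{t\xi}-t\pi^T\xi$. The derivatives $\ell''$ and $\ell'''$ are the second and third central moments of $\xi$ under a tilt of $\pi$. Hence $|\ell'''|\le R\ell''$, and $\ell''(t)\ge e^{-Rt}\Var_\pi\xi$ for $t\ge0$. Integrating twice and using $e^{-u}-1+u\ge u^2/(2+u)$ for $u\ge0$, we obtain
\begin{equation}\label{eq:sc}
\log\pi^Te^{p\xi}-p\,\pi^T\xi\ \ge\ \frac{p^2}{2+pR}\Var_\pi\xi\qquad(p>0).
\end{equation}
Take $\lambda^*$ as base point, so that $P=M^*/m$, and let $\xi=x-x^*$. Then $\osc\xi\le R$, and \eqref{eq:G} and \eqref{eq:opt} give
\[
U(x)\ge\inf_{y\in\one^\perp}\Big(\Lambda(\xi,y)+\frac{\beta_1}2\|y\|_2^2\Big).
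\]
If the right-hand side is at least $\Lambda(p\xi,0)/p$ for some $p>0$, then \eqref{eq:sc} shows that the claim holds with $1/p+R/2$ in place of $\kappa$.

For the first entry in \eqref{eq:kappa}, apply Proposition~\ref{prp:key} to $P^T$ with $\beta=\beta_1$ and $\rho=\tau$. This gives the required bound with $p=1-q$.

For the second entry, let $1/p=R+3/(1-\theta)$, and let $a'$ be the probability vector proportional to $a\odot e^{p\xi}$. Every $\tilde a$ on the segment from $a$ to $a'$ satisfies $\max(\tilde a./a)/\min(\tilde a./a)\le e^{pR}<3$. By Lemma~\ref{lm:basic}(ii), every scaling $Q$ with row marginal $\tilde a$ has
\[
\frac1{1-\rho(Q)^2}\le1+\frac{3\theta}{1-\theta}\le\frac1p .
\]
So Proposition~\ref{prp:key} applies to $P^T$ with $\beta=0$ and $\rho^2=1-p$, and gives the required bound.

For the third entry, let $\pi^j$ be the $j$th column of $P$ divided by $b_j$. Jensen's inequality, \eqref{eq:sc} with $p=1$, and the decomposition of variance give, for all $y$,
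\[
\Lambda(\xi,y)\ge\sum_jb_j\big(\log(\pi^j)^Te^\xi-(\pi^j)^T\xi\big)\ge\frac1{2+R}\sum_jb_j\Var_{\pi^j}\xi\ge\frac{1-\rho_*^2}{2+R}\Var_a\xi .
\]
This completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:acc}.}
Write $\|d\|_a^2=\sum_ia_id_i^2$. Let $r$ be a positive probability vector, let $\alpha>0$ and $\Delta\ge0$, and suppose $d\le\Delta\one$. We claim that
\begin{equation}\label{eq:young}
(r-a)^Td\le(\alpha+\Delta)\KL(a|r)+\frac1{2\alpha}\|d\|_a^2 .
\end{equation}
Put $u=d/(\alpha+\Delta)$. Applying $\log t\le t-1$ to $t=r_i(1-u_i)/a_i$ and averaging with weights $a_i$ gives $\KL(a|r)\ge r^Tu+\sum_ia_i\log(1-u_i)$. Moreover,
\[
-\log(1-u_i)-u_i=\int_0^{u_i}\frac{s}{1-s}\,\mathrm ds\le\frac{\alpha+\Delta}{2\alpha}\,u_i^2 .
\]
Combining the two inequalities and multiplying by $\alpha+\Delta$ proves \eqref{eq:young}.

Add a constant to $x^*$ so that $a^T(x_0-x^*)=0$. By Lemmas~\ref{lm:basic}(iii) and~\ref{lm:growth},
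\begin{equation}\label{eq:start}
\|x_0-x^*\|_\infty\le R,\qquad\|x_0-x^*\|_a^2\le2\kappa\,U(x_0).
\end{equation}

(i) Fix $j$, and put $\gamma=r(w_j)-a$ and $\Gamma=\KL(a|r(w_j))$. Use the first inequality in \eqref{eq:U} at $w_j$, once with $x'=x_j$ and once with $x'=x^*$. Adding these with weights $A_j$ and $\alpha_j$ gives
\[
A_{j+1}U(w_j)\le A_jU(x_j)+\alpha_j\gamma^T(z_j-x^*).
\]
Clipping is the projection on the box in the norm $\|\cdot\|_a$, and the box contains $x^*$ by \eqref{eq:start}. Hence
\[
\alpha_j\gamma^T(z_{j+1}-x^*)\le\tfrac12\|z_j-x^*\|_a^2-\tfrac12\|z_{j+1}-x^*\|_a^2-\tfrac12\|z_j-z_{j+1}\|_a^2 .
\]
Both $z_j$ and $z_{j+1}$ lie in the box, so \eqref{eq:young} with $\Delta=2R$ gives
\[
\alpha_j\gamma^T(z_j-z_{j+1})\le\alpha_j(\alpha_j+2R)\Gamma+\tfrac12\|z_j-z_{j+1}\|_a^2 .
\]
With $s=j+1+8R$ we have $\alpha_j\le s/4$ and $2R\le s/4$, and thus $\alpha_j(\alpha_j+2R)\le s^2/8=A_{j+1}$. Add the three displayed inequalities and use $U(x_{j+1})\le U(w_j)-\Gamma$ from \eqref{eq:U}. The result is
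\[
A_{j+1}U(x_{j+1})+\tfrac12\|z_{j+1}-x^*\|_a^2\le A_jU(x_j)+\tfrac12\|z_j-x^*\|_a^2 .
\]
Summing over $j$ and using \eqref{eq:start},
\[
U(x_J)\le\frac{A_0+\kappa}{A_J}\,U(x_0)=\frac{64R^2+8\kappa}{(J+8R)^2}\,U(x_0).
\]
If $J\ge8R+6\sqrt\kappa$, the denominator is at least $256R^2+36\kappa$, so the factor is at most $\frac14$.

Let $c=\cosh(R/4)$. From $\cosh u\ge1+u^2/2$ we get $R\le2\sqrt2\,c$ and $R/2\le c^2$. Since $1/(1-q)\le c^2$, it follows that $\kappa\le2c^2$. Hence $8R+6\sqrt\kappa\le22\sqrt2\,c<32c$.

(ii) Apply \eqref{eq:U}, then \eqref{eq:young} with $d=x_0-x^*$, $\Delta=R$ and $\alpha=2\kappa$, and then \eqref{eq:start}:
\[
U(x_0)\le(r(x_0)-a)^Td\le(2\kappa+R)\KL(a|r(x_0))+\tfrac12U(x_0).
\]
So $\KL(a|r(x_0))\ge U(x_0)/(4\kappa+2R)$. By \eqref{eq:kappa}, $4\kappa+2R\le4(1+R)/(1-\rho_*^2)$. The second inequality in \eqref{eq:U} finishes the proof. \qed

\section{Proof of Proposition~\ref{prp:grid}}\label{app:D}

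By Lemma~\ref{lm:basic}(ii) it suffices to treat a uniform prior, for which $\zeta=1$. Let $P$ be a scaling with uniform row marginal $a$, and use the notation of \eqref{eq:ratio}.

Consider one line of the grid, with its pixels numbered $1,\dots,N$. We have $\osc\log(\pi_{k+1}./\pi_k)\le\Delta\le1$, where $\Delta=2/(N\epsilon)$ in case (a) and $\Delta=2L/(N\epsilon)$ in case (b). In particular the entries of $\pi_{k+1}./\pi_k$ are at most $e$. For $0<t\le e$ we have $(t-1)^2\le2(t-1)\log t$, and therefore
\[
\chi_k:=\sum_j\frac{(\pi_{k+1,j}-\pi_{k,j})^2}{\pi_{k,j}}\le2(\pi_{k+1}-\pi_k)^T\log(\pi_{k+1}./\pi_k).
\]
In case (a), $\log(\pi_{k+1}./\pi_k)$ equals $\Delta w$ plus a constant, where $w_j\in[0,1]$ is the coordinate of the $j$th target point in the direction of the line. The sum over $k$ telescopes, and $\sum_k\chi_k\le W:=2\Delta$. In case (b), \eqref{eq:tv} gives $\chi_k\le\Delta^2/2$, and $\sum_k\chi_k\le W:=N\Delta^2/2$.

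By the Cauchy--Schwarz inequality, $|f_{k+1}-f_k|\le\sqrt{\chi_kv_k}$. A second application shows that the squared oscillation of $f$ on the line is at most $W\sum_kv_k$. By \eqref{eq:var}, the variance of $f$ on the line is at most $NW/4$ times the mean of $v$ on that line.

The Efron--Stein inequality \cite{ES} bounds the variance under a product measure by the sum, over the $d$ directions, of the average variance along lines in that direction. Hence
\[
\Var_af\le\frac{dNW}4\,a^Tv .
\]
The constant equals $d/\epsilon$ in case (a) and $dL^2/(2\epsilon^2)$ in case (b). The claim follows from \eqref{eq:ratio}. \qed

\end{document}
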